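# Stepping off the Edge: A Sharp Dimension Bound for Negatively Associated Antithetic Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampling on line segments turns one continuous random input into $d$ uniform variates with constant sum. We determine what it costs to make such variates negatively associated. For vectors with uniform marginals we show that: i) a negatively associated $d$-countermonotonic vector cannot be concentrated on finitely many polytopes, or on any semialgebraic set, of dimension below $d/2$, which excludes every constant-sum scheme on finitely many segments when $d\ge3$; ii) dimension $\lceil d/2\rceil$ is attained by an exchangeable constant-sum vector that is sampled in $O(d)$ operations; iii) for $d\geq4$ this vector has a smaller Spearman's $\rho$ than every Latin hypercube iterate of a constant-sum vector; and iv) finitely many Latin hypercube iterations make a vector negatively associated if and only if it is already so up to a constant factor. It follows that segments do suffice if countermonotonicity is dropped or, for even $d$, if countably many are allowed.

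*Keywords: Antithetic variables, Countermonotonicity, Latin hypercube, Monte Carlo, Negative association*

## 1 Introduction

A Monte Carlo estimate of $\mathfrak I=\int_0^1 f(u)\,du$ is an average $\hat{\mathfrak I}_d=\frac1d\sum_{l=1}^d f(U_l)$ over standard uniform variates. It is unbiased whatever the joint law of $\mathbf U=(U_1,\dots,U_d)$, and

$$
\mathrm{Var}(\hat{\mathfrak I}_d)=\frac1d\mathrm{Var}(f(U_1))+\frac1{d^2}\sum_{l\ne l'}\mathrm{Cov}(f(U_l),f(U_{l'})).
$$

Antithetic sampling chooses this law so as to make the second term negative. Two requirements have guided the choice for $d>2$. One asks that the negative dependence be extreme, and the other that it survive monotone transformations. This paper studies the cost of meeting both.

Throughout, $d\ge2$ and $\mathcal D=\{1,\dots,d\}$. Increasing means nondecreasing in each coordinate, and similarly for decreasing. The first requirement is the following.

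**Definition 1.1** (Countermonotonicity; Lee and Ahn, 2014). A vector $\mathbf U$ with standard uniform marginals is $d$-countermonotonic ($d$-CTM) if $\sum_l g_l(U_l)$ is almost surely constant for some continuous, strictly increasing functions $g_l:[0,1]\to\mathbb R$. It is *strict* $d$-CTM if $\sum_lU_l=d/2$ almost surely.

The pair $(V,1-V)$ of Hammersley and Morton (1956) is strict 2-CTM. An early extension joins independent blocks.

**Example 1.1** (Gaffke and Rüschendorf, 1981). For even $d$, take $d/2$ independent antithetic pairs. For odd $d$, take $(d-3)/2$ pairs and a constant-sum triple that is a piecewise affine function of one more uniform. The construction uses $\lfloor d/2\rfloor$ uniforms.

Arvidsen and Johnsson (1982) obtained a constant sum from a single uniform. Casarin, Craiu, Frattarolo and Robert (2021) developed a general framework for constructions of this kind.

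**Example 1.2** (Sampling on line segments). Choose one of finitely many segments in $[0,1]^d$ with equal probabilities, and use a uniform $V$ to select a point on it. Casarin et al. (2021) give conditions on the endpoints under which the result is strict $d$-CTM. Their exchangeable circulant variates with graph $C_d(\{1\})$ are a random permutation of

$$
V,\ \frac{1-V}{d-1},\ \frac{2-V}{d-1},\ \dots,\ \frac{d-1-V}{d-1}. \tag{1}
$$

Those authors view the independent blocks of Example 1.1 as a possible source of inefficiency. We show that the second requirement makes that many inputs unavoidable.

**Definition 1.2** (Negative Association; Joag-Dev and Proschan, 1983). A random vector $\mathbf U$ is negatively associated (NA) if $\mathrm{Cov}(f(\mathbf U_A),g(\mathbf U_B))\le0$ for all disjoint $A,B\subset\mathcal D$ and all bounded increasing Borel functions $f,g$.

We use four facts from Joag-Dev and Proschan (1983).

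- (N1) A concatenation of independent NA vectors is NA.
- (N2) Increasing functions of disjoint blocks of an NA vector form an NA vector.
- (N3) A uniformly random permutation of a fixed list of numbers is NA.
- (N4) If $\mathbf U$ is NA and the $f_l$ are nonnegative and increasing, then $\mathbb E\prod_lf_l(U_l)\le\prod_l\mathbb Ef_l(U_l)$.

By (N1) and (N2), negative association passes from the inputs of a monotone simulation to its outputs. For instance, suppose the $p$ arguments of an increasing integrand with values in $[0,1]$ are supplied by $p$ independent NA vectors. Then the $d$ evaluations are NA, and their average satisfies Hoeffding's inequality (see Dubhashi and Ranjan, 1998). Craiu and Meng (2005) used this stability to couple Markov chains, and proposed the following construction.

**Example 1.3** (Iterated Latin Hypercube). Here and below, $\pi$ is a uniformly random bijection from $\mathcal D$ to $\{0,\dots,d-1\}$, independent of everything else. Put

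$$
(\mathsf L\mathbf V)_l=\frac{\pi(l)+V_l}{d},\qquad l\in\mathcal D. \tag{2}
$$

For $\mathbf V$ with independent uniform components, this is the Latin hypercube of McKay et al. (1979). Its iterates $\mathsf L^T\mathbf V$ are NA, but their sum becomes constant only as $T\to\infty$. Casarin et al. (2021) start instead from a constant-sum scheme on segments, which gives a constant sum for every $T$.

The closest work on the compatibility of the two requirements is Koike, Lin and Wang (2024). They give sufficient conditions for a constant-sum vector to be NA and a necessary condition on its marginal variances. That condition always holds for identical marginals. Some assumption on the marginals is needed for a dimension bound, since permutation distributions are NA with finite support. We know of no earlier dimension bound for continuous marginals.

Section 2 states the lower bound, and Section 3 gives a construction that attains it. Section 4 characterizes when Latin hypercube iterations produce negative association. Section 5 uses this to show that two hypotheses of the lower bound cannot be dropped, and Section 6 discusses open questions. Proofs are in the Appendix.

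## 2 Sampling on Low-Dimensional Sets

### 2.1 Samplers and Their Dimension

A set is *semialgebraic* if it is a finite union of sets defined by finitely many polynomial equalities and inequalities. A map is semialgebraic if its graph is. A finite union of polytopes is semialgebraic, and its dimension is the largest dimension of its pieces.

**Definition 2.1** (Sampler with $k$ Inputs). A sampler with $k$ continuous inputs is a representation

$$
\mathbf U=\Phi_K(V_1,\dots,V_k),
$$

where $K$ takes finitely many values and each $\Phi_K$ is semialgebraic. The joint law of $(K,V_1,\dots,V_k)$ is arbitrary.

Random permutations, random signs and the choice of an edge are absorbed in $K$. The maps may use finitely many arithmetic operations, roots, comparisons and reductions modulo one of bounded quantities. Sampling on line segments has $k=1$. Semialgebraic maps do not increase dimension (Bochnak et al., 1998, Section 2.8), so the output of such a sampler lies in a semialgebraic set of dimension at most $k$.

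To measure the failure of negative association, call $(A,B)$ a *split* if $A$ and $B$ are nonempty and partition $\mathcal D$. A set is *upper* if its indicator is increasing, and *lower* if its indicator is decreasing.

**Definition 2.2** (Association Constant). Let $\kappa(\mathbf U)$ be the largest $\kappa\in[0,1]$ such that

$$
\mathbb P(\mathbf U_A\in F,\ \mathbf U_B\in H)\ \ge\ \kappa\,\mathbb P(\mathbf U_A\in F)\,\mathbb P(\mathbf U_B\in H) \tag{3}
$$

for every split $(A,B)$, every Borel upper set $F$ and every Borel lower set $H$.

Writing increasing functions as integrals of indicators of upper sets shows that $\mathbf U$ is NA exactly when $\kappa(\mathbf U)=1$.

### 2.2 The Lower Bound

**Theorem 1** (Dimension Bound). Let $\mathbf U$ be $d$-CTM and concentrated on a semialgebraic set of dimension $k<d/2$. Then there are $\mathbf a\in\mathbb R^d$ and $j\in\{1,\dots,d-1\}$, with $\min(j,d-j)\le k+1$, such that the events

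$$
\{U_l>a_l\text{ for all }l\le j\}\qquad\text{and}\qquad\{U_l<a_l\text{ for all }l>j\}
$$

have positive probability while their intersection has probability zero. In particular $\kappa(\mathbf U)=0$, and $\mathbf U$ is not NA.

A sampler with an NA and $d$-CTM output therefore needs at least $\lceil d/2\rceil$ continuous inputs, however large the finite range of $K$. For $d\geq3$ this excludes circulant variates and the Arvidsen–Johnsson vector, together with their random permutations and finite Latin hypercube iterates. It also excludes Example 1.1 when $d$ is odd. For schemes on segments, the failure already occurs between at most two coordinates and the rest.

The resulting positive correlations can be large.

**Example 2.1.** Let $\mathbf U$ be a random permutation of (1) with $d$ even. Let $A$ and $B$ be the two halves of $\mathcal D$, and put $\eta=1/(2d-2)$. Consider

$$
E_1=\{\max_{l\in A}U_l>1-\eta\},\qquad E_2=\{\min_{l\in B}U_l<\eta\}.
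$$

Suppose $\eta\le V\le1-\eta$, which has probability $1-2\eta$. Then $E_1$ means that $V<1/2$ and the largest value falls in $A$. Likewise, $E_2$ means that $V>1/2$ and the smallest value falls in $B$. As $d\to\infty$, both probabilities tend to $1/4$ and that of the intersection tends to zero. The increasing functions $\mathbb I_{E_1}$ and $1-\mathbb I_{E_2}$ of disjoint blocks thus have correlation tending to $+1/3$.

**Remark 1.** The dimension theory used in the proof holds in every o-minimal structure on the real field (van den Dries, 1998, Chapter 4). The bound therefore also covers samplers that use exponentials, logarithms, and sines and cosines of bounded arguments (van den Dries and Miller, 1994).

## 3 An Optimal Construction

### 3.1 A Negatively Associated Triple

For even $d$, Example 1.1 is NA by (N1) and attains the bound, although it is not exchangeable when $d\ge4$. For odd $d$ we need an NA triple with two inputs.

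Let $V',V''$ be independent uniforms. Apply an independent random sign and random permutation to $(V')^{1/3}(1,-V'',V''-1)$, and call the result $\mathbf X$. This law appears as a solution of the Colonel Blotto game (Gross and Wagner, 1950) and in random balanced sampling (see Bubenik and Holbrook, 2007). Its uniform marginals are classical; the property we need is negative association.

**Lemma 1** (Hexagonal Triple). The vector $(\mathbf 1+\mathbf X)/2$ is strict 3-CTM and NA.

### 3.2 The Paired Latin Hypercube

In (2), each offset belongs to a coordinate. We attach the offsets to the strata instead. Given $\mathbf W=(W_0,\dots,W_{d-1})$ in $[0,1]^d$, let

$$
U_l=\frac{\pi(l)+W_{\pi(l)}}{d},\qquad l\in\mathcal D. \tag{4}
$$

**Lemma 2** (Symmetrization). The vector (4) is exchangeable. It is NA if $\mathbf W$ is NA, whatever the marginals of $\mathbf W$. It is strict $d$-CTM if $\mathbf W$ is.

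Koike et al. (2024) note that their symmetrization argument for weaker notions of dependence does not extend to negative association. Lemma 2 works because the list being permuted is ordered.

**Definition 3.1** (Paired Latin Hypercube). Let $(W_0,W_1),(W_2,W_3),\dots$ be independent antithetic pairs, except that for odd $d$ the last three offsets form an independent hexagonal triple. The paired Latin hypercube is the resulting vector (4).

**Theorem 2** (Attainment). For every $d\ge2$, the paired Latin hypercube is exchangeable, strict $d$-CTM and NA. It is concentrated on $d!$ polytopes of dimension $\lceil d/2\rceil$. It is produced in $O(d)$ operations by a sampler with $\lceil d/2\rceil$ continuous inputs.

The minimal number of inputs in Definition 2.1 for an NA and $d$-CTM output is thus exactly $\lceil d/2\rceil$, with or without exchangeability.

### 3.3 Multivariate Spearman's $\rho$

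Casarin et al. (2021) rank constructions by

$$
\rho(\mathbf U)=\frac{d+1}{2^d-d-1}\Big(2^d\,\mathbb E\prod_{l=1}^dU_l-1\Big),
$$

with smaller values preferred. The scheme they select for their experiments is $\mathsf L$ applied to circulant variates. The paired Latin hypercube ranks ahead of it, and no other constant-sum starting vector changes this.

**Proposition 1.** Let $d\ge4$ and let $\mathbf U$ be the paired Latin hypercube. Then $\rho(\mathbf U)<\rho(\mathsf L^T\mathbf V)$ for every strict $d$-CTM vector $\mathbf V$ and every $T\ge1$.

| Construction | $d=4$ | $d=5$ |
|---|---|---|
| Gaffke–Rüschendorf | −0.2525 | −0.1538 |
| Arvidsen–Johnsson | −0.2822 | −0.1637 |
| Circulant variates $C_d(\{1\})$ | −0.2840 | −0.1659 |
| Paired Latin hypercube | −0.2904 | −0.1694 |

Table 1: Multivariate Spearman's $\rho$. The first three rows are from Casarin et al. (2021). The last is computed in Appendix A.5.

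## 4 Latin Hypercube Iterations

The map $\mathsf L$ preserves uniform marginals, constant sum, exchangeability and negative association. It can also create negative association, and the next result says exactly when.

**Theorem 3** (Amplification). Let $\mathbf V$ have standard uniform marginals, and put $\varepsilon_d=d^{-2}(d!)^{-4}$. Then

$$
\min\{1,(1+\varepsilon_d)\,\kappa(\mathbf V)\}\ \le\ \kappa(\mathsf L\mathbf V)\ \le\ 2^d\,\kappa(\mathbf V).
$$

Hence $\mathsf L^T\mathbf V$ is NA for some finite $T$ if and only if $\kappa(\mathbf V)>0$. In that case it is NA for all $T\ge\log(1/\kappa(\mathbf V))/\log(1+\varepsilon_d)$.

To construct an NA vector, it is therefore enough to verify (3) with any positive constant.

## 5 Special Cases

Theorem 3 yields two NA schemes with a single continuous uniform. The first shows that Theorem 1 needs countermonotonicity.

**Proposition 2** (Finitely Many Segments). Let $V$ be uniform, and let each $Z_l$ equal $V$ or $1-V$ according to independent fair coins. For every $d\ge 2$ and all sufficiently large $T$, the vector $\mathsf L^T\mathbf Z$ is exchangeable and NA, has uniform marginals, and is sampled on finitely many equally likely segments.

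Negative association and constant sum can thus each be obtained from one input, while together they require $\lceil d/2\rceil$.

The second scheme shows that the index $K$ in Definition 2.1 must have finite range. It matches opposite strata, as in the symmetric designs of Ye et al. (2000).

**Proposition 3** (Countably Many Segments). Let $d=2m$. Let $V,N_1,\dots,N_m$ be independent, with $V$ uniform and $\mathbb P(N_i=n)=2^{-n}$ for $n\ge1$. Put

$$
R_i=2^{-N_i}(1+V),\qquad W_{i-1}=R_i,\qquad W_{d-i}=1-R_i,\qquad i=1,\dots,m,
$$

and let $\mathbf Z$ be the vector (4). For all sufficiently large $T$, the vector $\mathsf L^T\mathbf Z$ is exchangeable, strict $d$-CTM and NA, and is concentrated on countably many segments.

## 6 Discussion

For $d\ge3$, no choice of finite graph, vertex coordinates or edge probabilities makes a countermonotonic scheme on segments negatively associated. If the number of pieces stays finite, polytopes of dimension $\lceil d/2\rceil$ are necessary and sufficient.

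The lower bound concerns exact negative association between blocks. It does not restrict pairwise negative quadrant dependence, which is enough to compare variances for monotone integrands. It is therefore consistent with the variance reductions reported by Casarin et al. (2021). Propositions 2 and 3 are existence results, since the number of iterations guaranteed by Theorem 3 is far too large for practice.

Three questions remain open: the analogue of Proposition 3 for odd $d$, the best constant $\varepsilon_d$, and how small the largest positive covariance between increasing block events can be for a constant-sum scheme with a given number of segments.

## Appendix A. Proof of Theorems and Lemmas

### A.1 Proof of Theorem 1

We use two properties of a nonempty semialgebraic set $Y$ (Bochnak et al., 1998, Section 2.8). Its closure $\overline Y$ is semialgebraic of the same dimension, and

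$$
\dim(\overline Y\setminus Y)<\dim Y. \tag{5}
$$

For nonempty $E\subset\mathbb R^d$, let $\delta(E)$ be the least dimension of a semialgebraic set containing $E$. Let $S$ be the support of $\mathbf U$. It is compact, and $\delta(S)\le k$.

Suppose the conclusion fails. We show that $\delta(S)\ge k+1$. Put

$$
\mathcal J=\{j\in\{0,\dots,d\}:\min(j,d-j)\le k+1\}.
$$

*Step 1: an exchange property.* For $j\in\mathcal J$ and $\mathbf x,\mathbf y\in S$, there is $\mathbf z\in S$ with

$$
z_l\ge x_l\ \ (l\le j),\qquad z_l\le y_l\ \ (l>j). \tag{6}
$$

For $j=0$ take $\mathbf z=\mathbf y$, and for $j=d$ take $\mathbf z=\mathbf x$. Otherwise, for each $\epsilon>0$, the events $\{U_l>x_l-\epsilon,\ l\le j\}$ and $\{U_l<y_l+\epsilon,\ l>j\}$ have positive probability. By supposition so does their intersection, so some point of $S$ satisfies all these inequalities. Let $\epsilon\to0$ and use compactness. We call $\mathbf z$ a *$j$-exchange* of $(\mathbf x,\mathbf y)$.

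Let $G_j(\mathbf x)=\sum_{l\le j}g_l(x_l)$, and let $S_j$ be the set of maximizers of $G_j$ on $S$. By continuity $G_d$ is constant on $S$, so $S_j$ is also the set of minimizers of $\sum_{l>j}g_l(x_l)$. Strict monotonicity of the $g_l$ gives three facts.

- (a) If $\mathbf x\in S_j$ in (6), then $z_l=x_l$ for $l\le j$.
- (b) If $\mathbf y\in S_j$ in (6), then $z_l=y_l$ for $l>j$.
- (c) Two points of $S$ that are ordered coordinatewise are equal.

*Step 2: a common maximizer.* There is a point $\mathbf v$ lying in $S_j$ for every $j\in\mathcal J$. The argument parallels the greedy construction of Edmonds (1970).

Start from any point of $S_0=S$. Suppose $j\in\mathcal J$ and $\mathbf x\in S_i$ for all $i\in\mathcal J$ with $i\le j$. Let $j'$ be the next element of $\mathcal J$, take $\mathbf y\in S_{j'}$, and let $\mathbf z$ be a $j$-exchange of $(\mathbf x,\mathbf y)$. By (a), $\mathbf z$ lies in all these $S_i$. Since $z_l\le y_l$ for $l>j'$, it also lies in $S_{j'}$. Induction gives $\mathbf v$.

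*Step 3: two chains.* For $0\le j\le d$ define

$$
P_j=\{\mathbf x\in S:x_l=v_l\text{ for }l>j\},\qquad Q_j=\{\mathbf x\in S:x_l=v_l\text{ for }l\le j\}.
$$

Then $\{\mathbf v\}=P_0\subset\dots\subset P_d=S$ and $\{\mathbf v\}=Q_d\subset\dots\subset Q_0=S$.

Call $j\in\mathcal D$ a *left index* if every point of $P_{j-1}$ is a limit of points $\mathbf x\in P_j$ with $x_j\ne v_j$. Call it a *right index* if every point of $Q_j$ is a limit of points $\mathbf x\in Q_{j-1}$ with $x_j\ne v_j$.

We claim that if $j-1$ and $j$ belong to $\mathcal J$, then $j$ is a left or a right index. Suppose not, and let $\mathbf p\in P_{j-1}$ and $\mathbf q\in Q_j$ be points that are not such limits. Both lie in $S_j$, because $\mathbf p$ agrees with $\mathbf v$ after $j$ and $\mathbf q$ agrees with $\mathbf v$ up to $j$. Also $p_j=q_j=v_j$. By (a) and (b), the $j$-exchange of $(\mathbf p,\mathbf q)$ is

$$
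\mathbf w=(p_1,\dots,p_{j-1},v_j,q_{j+1},\dots,q_d)\in S.
$$

Every neighbourhood of $\mathbf w$ has positive probability, while $\mathbb P(U_j=v_j)=0$. So there are $\mathbf x^n\in S$ with $\mathbf x^n\to\mathbf w$ and $x^n_j\ne v_j$. Passing to a subsequence leaves two cases.

Suppose $x^n_j>v_j$ for all $n$. Let $\mathbf z^n$ be a $j$-exchange of $(\mathbf x^n,\mathbf v)$. Then $z^n_j>v_j$, and $\mathbf z^n\in P_j$ by (b). Any limit point $\mathbf z$ of this sequence lies in $S$ and satisfies $\mathbf z\ge\mathbf p$. By (c) it equals $\mathbf p$, contrary to the choice of $\mathbf p$.

Suppose $x^n_j<v_j$ for all $n$. Let $\mathbf z^n$ be a $(j-1)$-exchange of $(\mathbf v,\mathbf x^n)$. Then $z^n_j<v_j$, and $\mathbf z^n\in Q_{j-1}$ by (a). Any limit point satisfies $\mathbf z\le\mathbf q$, so it equals $\mathbf q$, contrary to the choice of $\mathbf q$. This proves the claim.

*Step 4: counting dimensions.* Let $j$ be a left index, and let $Y\supset P_j$ be semialgebraic of dimension $\delta(P_j)$. The set $Y'=\{\mathbf x\in Y:x_j\ne v_j\}$ is nonempty and semialgebraic, and $P_{j-1}\subset\overline{Y'}\setminus Y'$. By (5), $\delta(P_{j-1})<\delta(P_j)$. In the same way, $\delta(Q_j)<\delta(Q_{j-1})$ for a right index.

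Since $\delta$ is monotone under inclusion, $\delta(S)$ is at least the number of left indices, and at least the number of right indices. The claim applies to every $j\le k+1$ and every $j\ge d-k$. These are $\min(d,2k+2)\ge2k+1$ indices, so at least $k+1$ are of the same kind. Thus $\delta(S)\ge k+1$, a contradiction. ∎

### A.2 Proof of Lemma 1

The vector $\mathbf X$ is exchangeable, symmetric about the origin, and has sum zero. With probability $1/6$ we have $(X_1,X_2)=(r,-rv)$, where $r$ has density $3r^2$ and $v$ is an independent uniform. The Jacobian is $r$, so the density on this sector is $r/2$. By symmetry, $(X_1,X_2)$ has density

$$
\tfrac12\max(|x|,|y|,|x+y|)
$$

on the hexagon where this maximum is at most one.

Integration in $y$ gives the marginal density $1/2$ on $[-1,1]$. For $0\le x\le1$, the conditional distribution function of $X_2$ given $X_1=x$ is

$$
C_x(y)=\begin{cases}(1-y^2)/2,&-1\le y\le-x,\\ (1+x^2)/2+xy,&-x\le y\le0,\\ (1+(x+y)^2)/2,&0\le y\le1-x,\\ 1,&y\ge1-x.\end{cases}
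$$

This is continuous, and its derivatives in $x$ on the four pieces are $0$, $x+y$, $x+y$ and $0$, all nonnegative. As $C_{-x}(y)=1-C_x(-y)$, the function $C_x(y)$ is increasing in $x$ on all of $[-1,1]$. The conditional quantile $q_x(t)$ is therefore decreasing in $x$.

The conditional law is invariant under $y\mapsto-x-y$, so $-x-q_x(t)=q_x(1-t)$. For bounded increasing $g$ it follows that

$$
\mathbb E[g(X_2,X_3)\mid X_1=x]=\int_0^1g(q_x(t),q_x(1-t))\,dt
$$

is decreasing in $x$. Chebyshev's covariance inequality gives $\mathrm{Cov}(f(X_1),g(X_2,X_3))\le0$ for bounded increasing $f$. By exchangeability this covers every split of three coordinates. ∎

### A.3 Proof of Lemma 2

Put $Y_s=(s+W_s)/d$. Then $Y_0\le\dots\le Y_{d-1}$ and $U_l=Y_{\pi(l)}$, so $\mathbf U$ is exchangeable. If $\mathbf W$ is strict $d$-CTM, then each $Y_s$ is uniform on its stratum and $\sum_sY_s=(d-1)/2+1/2$. Hence $\mathbf U$ is strict $d$-CTM.

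Now let $\mathbf W$ be NA. Fix a split $(A,B)$ and bounded increasing $f,g$. Given $\pi$, the blocks $\mathbf U_A$ and $\mathbf U_B$ are increasing functions of disjoint blocks of $\mathbf W$. The conditional covariance of $f(\mathbf U_A)$ and $g(\mathbf U_B)$ is thus nonpositive.

Their conditional means are $\bar f(\pi_A)$ and $\bar g(\pi_B)$, where

$$
\bar f(\mathbf s)=\mathbb Ef\big((Y_{s_l})_{l\in A}\big),\qquad\mathbf s\in\{0,\dots,d-1\}^A,
$$

and $\bar g$ is defined likewise. These functions are increasing because the $Y_s$ are ordered. By (N3), the conditional means have nonpositive covariance. The law of total covariance completes the proof. ∎

### A.4 Proof of Theorem 2

An antithetic pair is NA by Chebyshev's covariance inequality. By Lemma 1 and (N1), $\mathbf W$ is NA and strict $d$-CTM, so Lemma 2 applies.

Given $\pi$, the vector lies in a product of $d/2$ segments if $d$ is even, and of $(d-3)/2$ segments and a hexagon if $d$ is odd. In both cases the dimension and the number of uniforms equal $\lceil d/2\rceil$. The sampler needs a random permutation, $O(d)$ arithmetic operations and at most one hexagonal triple. ∎

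### A.5 Proof of Proposition 1

Put $c_s=s+\frac12$ and $M=d^{-d}\prod_{s=0}^{d-1}c_s$. For $d\ge4$, the pair $(W_0,W_1)$ in Definition 3.1 is antithetic and independent of the other offsets. It satisfies $\mathbb E[W_0(1+W_1)]=\frac23=\frac89c_0c_1$. Applying (N4) to the other offsets gives

$$
\mathbb E\prod_lU_l\le\tfrac89M.
$$

Since $\mathsf L$ preserves the strict $d$-CTM property, it suffices to show that $\mathbb E\prod_l(\mathsf L\mathbf V)_l>\frac89M$.

Let $W'_s=V_{\pi^{-1}(s)}$. These offsets are exchangeable and have sum $d/2$. For $s\ge1$, the variable $Z_s=W'_s-\frac12$ therefore satisfies

$$
\mathbb E[2W'_0\mid Z_s]=1-\frac{2Z_s}{d-1}.
$$

Jensen's inequality under the probability measure $2W'_0\,d\mathbb P$ yields

$$
\log\frac{\mathbb E\prod_l(\mathsf L\mathbf V)_l}{M}\ \ge\ \sum_{s=1}^{d-1}\mathbb E\Big[\Big(1-\frac{2Z_s}{d-1}\Big)\log\Big(1+\frac{Z_s}{c_s}\Big)\Big]. \tag{7}
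$$

Here $Z_s$ is uniform on $[-\frac12,\frac12]$. With $r_s=1/(2s+1)\le1/3$, expanding the logarithm gives

$$
-\mathbb E\log\Big(1+\frac{Z_s}{c_s}\Big)=\sum_{i\ge1}\frac{r_s^{2i}}{2i(2i+1)}\le\Big(\frac16+\frac1{160}\Big)r_s^2<0.173\,r_s^2,
$$

$$
2\,\mathbb E\Big[Z_s\log\Big(1+\frac{Z_s}{c_s}\Big)\Big]=\sum_{i\ge1}\frac{r_s^{2i-1}}{(2i-1)(2i+1)}\le\Big(\frac13+\frac1{120}\Big)r_s<0.342\,r_s.
$$

For $d=4$, we have $\sum_sr_s^2<0.172$, and the average of the $r_s$ is below $0.226$. For $d\ge5$, we have $\sum_sr_s^2<0.234$, and the average is below $0.197$. In both cases the right side of (7) exceeds $-0.108$. Finally, $e^{-0.108}>0.892>8/9$. ∎

For Table 1, note that $d^d\,\mathbb E\prod_lU_l$ factorizes over the independent blocks. A pair with stratum centres $c,c'$ contributes $cc'-1/12$, and a hexagonal triple contributes $cc'c''-(c+c'+c'')/24$. This gives $\mathbb E\prod_lU_l=13/576$ for $d=4$ and $623/75000$ for $d=5$.

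### A.6 Proof of Theorem 3

We first prove a strict form of (N3). Conditioning on the position of an extreme value is the device used by Joag-Dev and Proschan (1983) for (N3) itself.

Call a tuple in $\{0,\dots,d-1\}^A$ an *arrangement* if its entries are distinct. Write $\operatorname{osc}f$ for the difference between the largest and smallest values of $f$ on arrangements.

**Lemma A.1.** For a split $(A,B)$ and increasing $f,g$,

$$
\mathrm{Cov}(f(\pi_A),g(\pi_B))\le-\frac{\operatorname{osc}f\ \operatorname{osc}g}{(d\cdot d!)^2}.
$$

*Proof.* Let $I=\pi^{-1}(d-1)$. By (N3), the conditional covariance given $I$ is nonpositive.

Let $\mathcal X$ be the set of arrangements on $A$ that avoid the value $d-1$. It has between $1$ and $(d-1)!$ elements. For $\mathbf s\in\mathcal X$ and $i\in A$, let $\mathbf s^i$ be $\mathbf s$ with entry $i$ raised to $d-1$. Up to an additive constant, $\mathbb E[f(\pi_A)\mid I]=\alpha(I)$, where $\alpha$ vanishes on $B$ and

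$$
\alpha(i)=\frac1{|\mathcal X|}\sum_{\mathbf s\in\mathcal X}\big(f(\mathbf s^i)-f(\mathbf s)\big),\qquad i\in A.
$$

The corresponding function $\beta$ for $g$ vanishes on $A$. Since $\alpha\beta=0$, the conditional means have covariance $-\mathbb E\alpha(I)\,\mathbb E\beta(I)$. All increments $f(\mathbf s^i)-f(\mathbf s)$ are nonnegative. If $\Delta$ is the largest, then $\mathbb E\alpha(I)\ge\Delta/d!$. It remains to prove $\operatorname{osc}f\le d\Delta$, since the same argument then applies to $g$.

Take arrangements $\mathbf s$ and $\mathbf t$. Starting from $\mathbf s$, visit each $i\in A$ once, in increasing order of $t_i$, and make two moves.

1. Lower by one every entry that exceeds the largest unused value. This gives an element of $\mathcal X$ and does not increase $f$.
2. Raise entry $i$ to $d-1$. This increases $f$ by at most $\Delta$.

After $n$ visits, the visited entries equal $d-n,\dots,d-1$ in the order of the visits. The final arrangement therefore dominates $\mathbf t$, and $f(\mathbf t)\le f(\mathbf s)+|A|\Delta$. ∎

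*The lower bound.* Put $\mathbf U=\mathsf L\mathbf V$, $\theta=1/d!$ and $\kappa'=\min\{1,(1+\varepsilon_d)\kappa(\mathbf V)\}$. Fix $A,B,F,H$ as in (3). We also write $F$ and $H$ for the events $\{\mathbf U_A\in F\}$ and $\{\mathbf U_B\in H\}$, and denote their probabilities by $p$ and $q$. We must show that

$$
pq-\mathbb P(F\cap H)\le(1-\kappa')\,pq. \tag{8}
$$

The left side is unchanged when $(F,H)$ is replaced by $(H^c,F^c)$, which is a pair of the same type for the split $(B,A)$. If $p+q>1$, then $(1-p)(1-q)<pq$. We may therefore assume $p+q\le1$.

Define

$$
f(\mathbf s)=\mathbb P\big((\mathbf s+\mathbf V_A)/d\in F\big),\qquad h(\mathbf t)=\mathbb P\big((\mathbf t+\mathbf V_B)/d\in H\big).
$$

Then $f$ is increasing and $h$ is decreasing. Since offsets lie in $[0,1]$,

$$
\mathbf s\in\mathcal X\text{ and }f(\mathbf s)>0\quad\Longrightarrow\quad f(\mathbf s+\mathbf 1)=1. \tag{9}
$$

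This has two consequences. First, $f$ takes the value $0$ or the value $1$ on some arrangement, so $\operatorname{osc}f\ge\min(p,1-p)\ge p(1-p)$. Second, every arrangement has probability at least $\theta$. Up to a null set, an upper event of probability less than $\theta$ can thus occur only when its block contains stratum $d-1$. By reflection, $\operatorname{osc}h\ge q(1-q)$, and a lower event of probability less than $\theta$ requires its block to contain stratum $0$.

If $q>1-\theta$, then $F$ and $H^c$ are upper events on disjoint blocks, each of probability less than $\theta$. Their intersection is null, so $\mathbb P(F\cap H)=p\ge pq$. If $p>1-\theta$, the same argument for the lower events $F^c$ and $H$ gives $\mathbb P(F\cap H)=q\ge pq$.

Otherwise $1-p$ and $1-q$ are both at least $\theta$. Condition on $\pi$, apply (3) to $\mathbf V$, and then apply Lemma A.1 to $f$ and $-h$:

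$$
\mathbb P(F\cap H)\ge\kappa(\mathbf V)\,\mathbb E[f(\pi_A)h(\pi_B)]\ge\kappa(\mathbf V)\,pq\Big(1+\frac{(1-p)(1-q)}{(d\cdot d!)^2}\Big)\ge\kappa'pq.
$$

This proves (8).

*The upper bound.* Fix $A,B,F,H$ for $\mathbf V$. Let $\mathbf s$ be an arrangement of the $|A|$ largest values on $A$, and $\mathbf t$ an arrangement of the $|B|$ smallest values on $B$. The set

$$
F'=\{\mathbf u: d\mathbf u\ge\mathbf s,\ \min(d\mathbf u-\mathbf s,\mathbf 1)\in F\}
$$

is a Borel upper set. Almost surely $\mathbf V\in(0,1)^d$, and no other arrangement dominates $\mathbf s$. Hence $\mathbf U_A\in F'$ exactly when $\pi_A=\mathbf s$ and $\mathbf V_A\in F$. Likewise, there is a lower set $H'$ such that $\mathbf U_B\in H'$ exactly when $\pi_B=\mathbf t$ and $\mathbf V_B\in H$.

Applying (3) to $\mathbf U,F',H'$ gives

$$
\frac1{d!}\,\mathbb P(\mathbf V_A\in F,\mathbf V_B\in H)\ge\kappa(\mathbf U)\,\frac{|A|!\,|B|!}{(d!)^2}\,\mathbb P(\mathbf V_A\in F)\,\mathbb P(\mathbf V_B\in H).
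$$

Since $\binom d{|A|}\le2^d$, we get $\kappa(\mathbf V)\ge2^{-d}\kappa(\mathbf U)$. The statements about $\mathsf L^T$ follow by iterating the two bounds. ∎

### A.7 Proof of Proposition 2

Fix $A,B,F,H$. Let $a$ and $b$ be the lengths of the intervals $\{v\in[0,1]:v\mathbf 1\in F\}$ and $\{v\in[0,1]:v\mathbf 1\in H\}$. If $\mathbf Z_A\in F$, then $\max(V,1-V)\mathbf 1\in F$, so $\mathbb P(\mathbf Z_A\in F)\le2a$. Similarly, $\mathbb P(\mathbf Z_B\in H)\le2b$.

With probability $2^{-d}$, the coins give $\mathbf Z_A=V\mathbf 1$ and $\mathbf Z_B=(1-V)\mathbf 1$. Both events then occur with conditional probability $\min(a,b)\ge ab$. Thus $\kappa(\mathbf Z)\ge2^{-d-2}$, and Theorem 3 applies.

Given the coins and the $T$ permutations, $\mathsf L^T\mathbf Z$ is affine in $V$. Exchangeability and uniform marginals are inherited from $\mathbf Z$. ∎

### A.8 Proof of Proposition 3

Each $R_i$ is uniform, so $\mathbf Z$ is exchangeable and strict $d$-CTM by Lemma 2. Given the $N_i$ and all the permutations, $\mathsf L^T\mathbf Z$ is affine in $V$. By Theorem 3, it remains to show that $\kappa(\mathbf Z)>0$.

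Given $V=v\in(0,1)$, the $R_i$ are independent with a common law $\lambda_v$. Conditionally, then, $\mathbf W$ is NA by (N1), and $\mathbf Z$ is NA by Lemma 2. Fix $A,B,F,H$, and put

$$
\phi(v)=\mathbb P(\mathbf Z_A\in F\mid V=v),\qquad\psi(v)=\mathbb P(\mathbf Z_B\in H\mid V=v).
$$

We obtain

$$
\mathbb P(\mathbf Z_A\in F,\mathbf Z_B\in H)\ge\mathbb E[\phi(V)\psi(V)]. \tag{10}
$$

If $2^{-n}\le t\le2^{1-n}$, then both $\lambda_v([0,t))$ and $\lambda_v([0,t])$ lie in $[2^{-n},2^{1-n}]$. Therefore $\int h\,d\lambda_v\ge\frac12\int h\,d\lambda_{v'}$ for all $v,v'\in(0,1)$ and all nonnegative decreasing $h$. Replacing one factor at a time gives

$$
\lambda_v^{\otimes m}(E)\ge2^{-m}\lambda_{v'}^{\otimes m}(E)\quad\text{for every Borel lower set }E. \tag{11}
$$

Suppose $|B|\le m$, and let $h_v(\mathbf t)=\mathbb P(\mathbf Z_B\in H\mid V=v,\pi_B=\mathbf t)$. As in Lemma 2, this is decreasing in $\mathbf t$. For fixed $v'$, its maximum over arrangements is therefore attained at an arrangement $\mathbf t$ of $0,\dots,|B|-1$. The offsets in these strata are $R_1,\dots,R_{|B|}$, so (11) gives

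$$
\psi(v)\ge\frac{h_v(\mathbf t)}{d!}\ge\frac{h_{v'}(\mathbf t)}{2^m\,d!}\ge\frac{\psi(v')}{2^m\,d!}.
$$

Integrating over $v'$ and substituting in (10) proves (3) with $\kappa=1/(2^md!)$.

If $|B|>m$, then $|A|<m$. The $|A|$ highest strata have offsets $1-R_1,\dots,1-R_{|A|}$, and an upper event in these offsets is a lower event in the $R_i$. The same argument therefore applies to $\phi$. ∎
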